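# A SHARP SMOOTHING LEVEL FOR SICA-PENALIZED COX REGRESSION WITH GAUSSIAN NOISE COVARIATES AND A SMALL ROUNDING TOLERANCE

Claude

*Autonomous unpublished manuscript*

**Abstract:** SICA-penalized Cox estimators are computed by replacing $|\beta_j|$ with $\sqrt{\beta_j^2+\varepsilon}$ and rounding small coefficients to zero. This paper asks how large $\varepsilon$ may be. We consider a fixed number of bounded active covariates, polynomially many Gaussian noise covariates independent of them, and a small rounding tolerance. The smoothed estimator then has a shrinkage bias and an inflation bias, and the product of their sizes does not depend on the sparsity parameter. Suppose that the two bias directions are not parallel, the shape parameter is $O(\sqrt\varepsilon)$, and the dimension satisfies $d\ge\sqrt n\log^2n$. We prove that the oracle property is attainable if and only if $\varepsilon=o(d^{-2/3})$. At the critical level, under conditions on its penalty, the tolerance and the candidate set, the modified BIC selects the true model and balances the two biases. The resulting estimator has a normal limit with an explicit nonzero mean.

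**Keywords:** Cox models; modified BIC; oracle property; SICA penalty; smoothing

**2010 MR Subject Classification:** 62N01; 62N02; 62J07

## 1 Introduction

In the Cox model [7], a subject with covariates $z\in\mathbb R^d$ has hazard $h_0(t)\exp(\beta^Tz)$. Let $T_i$ and $C_i$ be the failure and censoring times of subject $i$, and put $\tilde T_i=\min(T_i,C_i)$, $\delta_i=I(T_i\le C_i)$ and $Y_i(t)=I(\tilde T_i\ge t)$. With design matrix $Z$, the log partial likelihood is $l_n(\beta)=L(Z\beta)$, where

$$L(\eta)=\sum_{k=1}^n\delta_k\Big\{\eta_k-\log\sum_{i=1}^nY_i(\tilde T_k)e^{\eta_i}\Big\}.\tag{1.1}$$

Shi et al. [17, 18] select variables with the SICA penalty $p_{\lambda,\tau}(u)=\lambda(\tau+1)|u|/(|u|+\tau)$ of Lv and Fan [12]. Their oracle theory concerns this penalty, which is singular at zero. Their algorithm maximizes a different function,

$$Q_n^\varepsilon(\beta)=l_n(\beta)-n\sum_{j=1}^dp_{\lambda,\tau}\Big(\sqrt{\beta_j^2+\varepsilon}\Big),\tag{1.2}$$

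and then rounds to zero every coefficient smaller in absolute value than a small tolerance $\varepsilon_0$. In [18], $\varepsilon=\tau=0.01$, and $\lambda$ minimizes the modified BIC

$$\mathrm{MBIC}(\beta)=-2l_n(\beta)+k_n\|\beta\|_0\tag{1.3}$$

over the rounded fits. How much smoothing can this procedure bear before it loses the oracle property?

Earlier work does not answer this question. The oracle results for Cox regression in [3, 9, 17] use the singularity to obtain exact zeros, and the tuning results in [11, 14, 18] concern unsmoothed fits. Hunter and Li [10] and Chen [5] justify smoothing by letting the perturbation vanish for a fixed optimization problem. Smooth surrogates are also used in [4, 13, 15]. To our knowledge, no necessary and sufficient rate for the smoothing parameter has been given for any of them.

We show that the relevant quantity is

$$\kappa=\sqrt\varepsilon\,(\sqrt\varepsilon+\tau)^2.\tag{1.4}$$

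Near zero the smoothed penalty is a ridge penalty. The noise coefficients are therefore small but nonzero, and together they inflate the active coefficients. Raising $\lambda$ reduces this inflation and increases the shrinkage, while the product of the two stays at about $\kappa d/n$. Under the conditions of Section 2.1, with a small tolerance and nonparallel bias directions, the oracle property thus requires $\kappa d\to0$. When $d\ge\sqrt n\log^2n$ and $\tau^4\log n\to0$, this condition is also sufficient.

Inflation caused by overfitting is known when $d$ is proportional to $n$. See Sur and Candès [19] for logistic regression and Coolen et al. [6] for a replica analysis of the Cox model. Sheikh and Coolen [16] offset it by a common ridge penalty. In our setting the shrinkage generally points in a different direction and cannot offset it. Our proofs borrow the frozen quadratic weights of [9, 10] and a leave-one-out step in the spirit of [8].

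Section 2 derives the two biases and the critical smoothing level. Section 3 treats the estimator tuned by MBIC. Section 4 discusses extensions and limitations.

## 2 The Smoothed SICA Estimator

### 2.1 Methodology

Write $z_i=(x_i^T,w_i^T)^T$, $Z=(X,W)$ and $\beta=(b^T,\gamma^T)^T$, where $b\in\mathbb R^s$, $\gamma\in\mathbb R^q$ and $d=s+q$. The true parameter is $(b_0^T,0^T)^T$, with support $\mathcal A=\{1,\dots,s\}$. Let $\Lambda_0(t)=\int_0^th_0$. The following conditions hold throughout.

**(A1)** The triples $(x_i,T_i,C_i)$ are i.i.d. with a law not depending on $n$, and $x_i$ is bounded. Given $x_i$, the times $T_i$ and $C_i$ are independent, and $T_i$ has hazard $h_0(t)\exp(b_0^Tx_i)$.

**(A2)** For some $t^*$, we have $C_i\le t^*$, $P(\tilde T_i=t^*)>0$ and $0<\Lambda_0(t^*)<\infty$. The matrix $\mathrm{Cov}(x_i\mid\tilde T_i=t^*)$ is nonsingular.

**(A3)** The $w_i$ are i.i.d. $N(0,\Omega)$ and independent of the triples. The matrix $\Omega$ has unit diagonal, and its eigenvalues are bounded away from $0$ and $\infty$. Moreover, $d\to\infty$ and $\log d=O(\log n)$.

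**(A4)** The parameters $\varepsilon$ and $\tau$ are positive deterministic sequences with finite limits, possibly zero.

By a *small tolerance* we mean a positive deterministic sequence satisfying

$$\varepsilon_0=o(\sqrt\varepsilon),\qquad\varepsilon_0=o\Big(\frac{\sqrt n}{(n+d)\log n}\Big).\tag{T}$$

Such a tolerance lies below the standard errors, so the penalty has to do the selecting. Condition (T) is assumed only where stated.

With $r=\sqrt{u^2+\varepsilon}$, the derivative of the smoothed penalty is

$$\psi(u)=\frac{\nu u}{r(r+\tau)^2},\qquad\nu=\lambda\tau(\tau+1).$$

Define

$$c=\psi'(0)=\frac\nu\kappa,\qquad\alpha=\frac q{nc},\qquad\underline c=\Big(1+\frac qn\Big)\log n.$$

Then, for every $\lambda>0$,

$$\alpha\nu=\kappa q/n.\tag{2.1}$$

Direct calculation gives

$$\Big(1+\frac{u^2}\varepsilon\Big)^{-3/2}c\le\frac{\psi(u)}u\le c,\qquad\psi'(u)=\frac{\psi(u)}u\Big\{1-\frac{u^2}{r^2}-\frac{2u^2}{r(r+\tau)}\Big\}.\tag{2.2}$$

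Hence $\psi'\ge c/2$ on $[-\sqrt\varepsilon/4,\sqrt\varepsilon/4]$, and $\psi$ and $\psi'$ are $O(\nu)$ away from zero.

Let $\theta=b_0^Tx$, $\bar x(t)=E\{Y(t)e^\theta x\}/E\{Y(t)e^\theta\}$ and $\sigma^2=P(\delta=1)$. The information matrix

$$J=\int_0^{t^*}E\big[Y(t)e^\theta\{x-\bar x(t)\}^{\otimes2}\big]\,d\Lambda_0(t)$$

is positive definite by (A2). The *inflation vector* $m$ and the *shrinkage vector* $g$ are defined by

$$m=\int_0^{t^*}\Lambda_0(t)\,E\big[Y(t)e^{2\theta}\{x-\bar x(t)\}\big]\,d\Lambda_0(t),\qquad g_j=\lim_{n\to\infty}\frac{\psi(b_{0j})}\nu.\tag{2.3}$$

Clearly $b_0^Tg>0$. Also $b_0^Tm>0$, because the integrand of $b_0^Tm$ is a positive multiple of the covariance of $e^\theta$ and $\theta$ under the law weighted by $Y(t)e^\theta$.

Let $\tilde b$ be the oracle estimator, which maximizes $L(Xb)$. A stationary point of $Q_n^\varepsilon$ *selects* $\mathcal A$ if its rounded version has support $\mathcal A$. The oracle property is *attainable* if one can choose $\lambda$ and a stationary point, both possibly depending on the data, so that the point selects $\mathcal A$ with probability tending to one and $\sqrt n(\hat b-b_0)\to N(0,J^{-1})$ in distribution.

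### 2.2 Theoretical Results

We write $\|\cdot\|$ for the Euclidean and operator norms, and w.h.p. for "with probability tending to one". The letter $K$ denotes constants that depend only on the model and may change from line to line.

Let $\pi_k(\eta)$ be the probability vector with entries $\pi_{ki}\propto Y_i(\tilde T_k)e^{\eta_i}$, and let $e_k$ be the $k$th unit vector. Then

$$M(\eta):=\nabla L(\eta)=\sum_k\delta_k(e_k-\pi_k),\qquad H(\eta):=-\nabla^2L(\eta),\qquad u^TH(\eta)u=\sum_k\delta_k\mathrm{Var}_{\pi_k}(u).$$

Every risk set contains $\mathcal R=\{i:\tilde T_i=t^*\}$, and $|\mathcal R|\ge n/K$ w.h.p. On this event, whenever $\|\eta\|_\infty$ is bounded,

$$\pi_{ki}\le K/n\ \text{ for all }i,\qquad\pi_{ki}\ge1/(Kn)\ \text{ for }i\in\mathcal R,\qquad\|M(\eta)\|_\infty+\|H(\eta)\|\le K.\tag{2.4}$$

If $\|\eta-\eta'\|_\infty\le t$, each $\pi_{ki}$ changes by a factor of at most $e^{2t}$. Therefore

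$$e^{-2t}H(\eta)\preceq H(\eta')\preceq e^{2t}H(\eta).\tag{2.5}$$

Put $M_b=M(Xb)$, $H_b=H(Xb)$ and $U_b=W^TM_b$. Their values at $\tilde b$ are written $\tilde M$, $\tilde H$ and $U$. The function

$$D_b(u)=L(Xb)+M_b^Tu-L(Xb+u)$$

is convex and nonnegative.

**Lemma 1** The following hold w.h.p. for all $b$ with $\|b-b_0\|\le1$.

(i) If $\|u\|_\infty\le1$, then $K^{-1}u^TH_bu\le D_b(u)\le K\|u\|^2$.

(ii) If $\|u\|^2\le n$, then $\|X^T\{M(Xb+u)-M_b+H_bu\}\|\le KD_b(u)$.

**Proof** Part (i) follows from Taylor's formula, (2.4) and (2.5).

For (ii), fix $k$ with $\delta_k=1$ and take expectations under $\pi_k(Xb)$. Let $f$ be a column of $X$, centered under this law. Put $\bar u=u-Eu$, $\phi(y)=e^y-1-y\ge0$ and $\varphi=E\phi(\bar u)$. The $k$th term of $D_b(u)$ is $\log(1+\varphi)$. Up to sign, the $k$th term of the corresponding coordinate in (ii) is

$$\frac{E(fe^{\bar u})}{1+\varphi}-E(f\bar u)=\frac{E\{f\phi(\bar u)\}-\varphi E(f\bar u)}{1+\varphi}.$$

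Here $|f|\le K$, and $|E(f\bar u)|\le K\|u\|/\sqrt n\le K$ by (2.4). The term is therefore at most $K\varphi/(1+\varphi)\le K\log(1+\varphi)$ in absolute value. Summing over $k$ gives (ii). ∎

**Lemma 2** (i) $\sqrt n(\tilde b-b_0)\to N(0,J^{-1})$ in distribution, and $X^T\tilde HX/n\to J$ in probability.

(ii) $\|U\|^2=nq\{\sigma^2+o_p(1)\}$ and $X^T\tilde HWU=-nq\{m+o_p(1)\}$.

(iii) W.h.p., $\|W\|\le K\sqrt{n+q}$, $\|U\|_\infty\le K\sqrt{n\log n}$ and $\|WU\|_\infty\le K(n+q)\sqrt{\log n}$.

(iv) The first and second derivatives of $b\mapsto U_b$ have norm $O_p(\sqrt{nq})$, uniformly on $\|b-b_0\|\le1$.

**Proof** Part (i) is due to Andersen and Gill [1]. Their results also give uniform consistency on $[0,t^*]$ of Breslow's estimator and of the weighted risk-set means. Hence, uniformly in $i$, the entry $\tilde M_i$ and the $i$th row of $\tilde HX$ differ by $o_p(1)$ from

$$M_i^0=\delta_i-e^{\theta_i}\Lambda_0(\tilde T_i)\qquad\text{and}\qquad B_i=\int_0^{t^*}Y_i(t)e^{\theta_i}\{x_i-\bar x(t)\}\,d\Lambda_0(t).$$

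The variable $M_i^0$ is the terminal value of the counting-process martingale, so $E(M_i^0)^2=\sigma^2$. On $\{Y_i(t)=1\}$, its conditional mean given the history before $t$ is $-e^{\theta_i}\Lambda_0(t)$. This gives $E(M_i^0B_i)=-m$. Thus $\|\tilde M\|^2/n\to\sigma^2$ and $X^T\tilde H\tilde M/n\to-m$ in probability.

Now condition on the triples $(x_i,T_i,C_i)$. For fixed $u,v\in\mathbb R^n$, the variable $u^TWW^Tv$ has mean $qu^Tv$ and variance at most $Kq\|u\|^2\|v\|^2$. Since $q\to\infty$, (ii) follows.

The first two bounds in (iii) are standard Gaussian estimates. For the third, write $w_i^TU=\tilde M_i\|w_i\|^2+w_i^TU^{(i)}$, where $U^{(i)}=\sum_{k\ne i}\tilde M_kw_k$ is independent of $w_i$. We have $\|w_i\|\le\|W\|$ and $\|U^{(i)}\|\le K\sqrt n\|W\|$. A union bound gives $|w_i^TU^{(i)}|\le K\sqrt{\log n}\,\|U^{(i)}\|$ for all $i$ w.h.p.

Finally, every derivative $\partial^a$ in $b$ satisfies $|\partial^a\pi_{ki}|\le K_a\pi_{ki}$. Hence $E\|\partial^aU_b\|^2=q\|\partial^aM_b\|^2\le K_anq$. On a unit ball of $\mathbb R^s$, Sobolev's inequality states that $\sup|f|^2\le K\sum_{|a|\le s}\int|\partial^af|^2$. Applying it to each coordinate of the first two derivatives of $U_b$, and summing, proves (iv). ∎

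The first theorem describes all nearby stationary points, simultaneously in $\lambda$.

**Theorem 1** (Two biases) Let $a_n\to0$. Consider all pairs $(\lambda,\beta)$ in which $\beta$ is a stationary point of $Q_n^\varepsilon$ with $\|b-\tilde b\|\le a_n$ and $\|\gamma\|_\infty\le a_n\sqrt\varepsilon$.

(i) Uniformly over the pairs with $c\ge\underline c$,

$$b-\tilde b=J^{-1}(\alpha m-\nu g)+o_p(\alpha+\nu).\tag{2.6}$$

(ii) Under (T), w.h.p. every pair with $\|\gamma\|_\infty\le\varepsilon_0$ satisfies $c\ge\sigma/(3\sqrt n\,\varepsilon_0)\ge\underline c$.

**Proof** All $o_p$ terms below are uniform over the pairs. Put $c_j=\psi(\gamma_j)/\gamma_j$, with $c_j=c$ if $\gamma_j=0$. By (2.2), $c'\le c_j\le c$, where $c'=(1+a_n^2)^{-3/2}c$. The concave function

$$F(\xi)=U_b^T\xi-D_b(W\xi)-\frac n2\sum_jc_j\xi_j^2$$

has zero gradient at $\gamma$, so $\gamma$ maximizes it. Lemma 2 gives $\|U_b-U\|=o_p(\|U\|)$.

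Let $0<t\le1/\max(c,\underline c)$. By Lemma 2(iii), $\|tWU/n\|_\infty\le1$ w.h.p. Lemma 1(i) then gives

$$D_b(tWU/n)\le Kt^2(n+q)\|U\|^2/n^2\le Kt\|U\|^2/(n\log n).$$

Therefore

$$F(\gamma)\ge F(tU/n)\ge q\sigma^2t\{1-ct/2-o_p(1)\}.\tag{2.7}$$

For (ii), take $t=1/(c+\underline c)$ and note that

$$F(\gamma)\le\|U_b\|\sqrt q\,\varepsilon_0=\{1+o_p(1)\}\,q\sigma\sqrt n\,\varepsilon_0.$$

Comparison with (2.7) gives $c+\underline c\ge\{\sigma/2-o_p(1)\}/(\sqrt n\,\varepsilon_0)$. Since $\sqrt n\,\varepsilon_0\underline c\to0$ by (T), part (ii) follows.

For (i), take $t=1/c$. Completing the square gives

$$F(\gamma)\le\frac{\|U_b\|^2}{2nc'}-\frac{nc'}2\Big\|\gamma-\frac{U_b}{nc'}\Big\|^2-D_b(W\gamma).$$

The first term on the right and the lower bound (2.7) both equal $n\alpha\{\sigma^2/2+o_p(1)\}$. Hence

$$D_b(W\gamma)=o_p(n\alpha),\qquad\Big\|\gamma-\frac U{nc}\Big\|=o_p\Big(\frac{\sqrt{q/n}}c\Big).\tag{2.8}$$

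In particular, $\|W\gamma\|^2\le K(n+q)q/(nc^2)\le n$ w.h.p. By Lemma 1(ii), the stationarity equation for $b$ becomes

$$n\psi(b)=X^TM(Xb+W\gamma)=X^TM_b-X^TH_bW\gamma+o_p(n\alpha),$$

where $\psi$ acts coordinatewise.

The matrix $W^TH_bX$ is minus the derivative of $U_b$. By Lemma 2(iv), it has norm $O_p(\sqrt{nq})$ and differs from $W^T\tilde HX$ by $o_p(\sqrt{nq})$. Together with (2.8) and Lemma 2(ii), this gives

$$X^TH_bW\gamma=\frac{X^T\tilde HWU}{nc}+o_p(n\alpha)=-n\alpha m+o_p(n\alpha).$$

Since $X^T\tilde M=0$, (2.5) gives $X^TM_b=-n\{J+o_p(1)\}(b-\tilde b)$. Thus

$$\{J+o_p(1)\}(b-\tilde b)=\alpha m-\psi(b)+o_p(\alpha).\tag{2.9}$$

Substituting $\psi(b)=\nu\{g+o_p(1)\}$ proves (2.6). ∎

**Theorem 2** (Existence) There is a constant $A$, depending only on the model, with the following property. Let $\lambda$ be a deterministic sequence with $c\ge\underline c$, $\nu\to0$ and $c\sqrt{n\varepsilon/\log n}\to\infty$. Then w.h.p. $Q_n^\varepsilon$ has a strict local maximizer that satisfies (2.6) and

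$$\|\gamma\|_\infty\le\frac Ac\sqrt{\frac{\log n}n}.\tag{2.10}$$

**Proof** We solve a truncated form of the stationarity equations and then show that the truncations are inactive. Condition on the triples $(x_i,T_i,C_i)$, and put $\zeta=(1+q/n)/c\le1/\log n$.

**Step 1** (Contraction) By (2.5) and Lemma 2(i), there is a constant $r_0>0$ with two properties w.h.p. First,

$$\|\mathrm{Id}-J^{-1}X^TH(\eta)X/n\|\le1/4\quad\text{whenever}\quad\|\eta-X\tilde b\|_\infty\le r_0\big(1+\max_i\|x_i\|\big).$$

Second, the closed ball $\mathcal B$ with center $\tilde b$ and radius $r_0$ is bounded away from the coordinate hyperplanes.

Let $\Pi$ be the projection onto $\mathcal B$, and let $\mathrm{cl}$ clip each coordinate to $[-r_0,r_0]$. Let $\chi$ equal $\psi$ on $[-\sqrt\varepsilon/4,\sqrt\varepsilon/4]$ and continue linearly with slope $c$ outside. Then $\chi^{-1}$ is odd and $(2/c)$-Lipschitz. On $\mathcal B\times\mathbb R^q$ define

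$$V=M\{Xb+\mathrm{cl}(W\gamma)\},\qquad\Phi_W(b,\gamma)=\Big(\Pi\big[b+J^{-1}\{X^TV/n-\psi(b)\}\big],\ \chi^{-1}(W^TV/n)\Big).$$

Let $W$ belong to the set $\mathcal G=\{W:\|W\|\le K\sqrt{n+q}\}$ from Lemma 2(iii), and use the norm $\|b\|+\sqrt c\,\|\gamma\|$. By (2.4), $\|V\|_\infty\le K$ and $V$ is $K$-Lipschitz in the argument of $M$. The first block of $\Phi_W$ therefore has Lipschitz constant $1/4+K\nu$ in $b$ and $K\sqrt\zeta$ in $\sqrt c\,\gamma$. The second block, multiplied by $\sqrt c$, has constants $K\sqrt\zeta$ and $K\zeta$, respectively.

For large $n$, $\Phi_W$ is thus a contraction with constant $1/2$. Let $(b,\gamma)$ be its fixed point. Comparison with $\Phi_W(\tilde b,0)$ and the equation $\gamma=\chi^{-1}(W^TV/n)$ give

$$\|b-\tilde b\|\le K(\nu+\sqrt\zeta),\qquad\|\gamma\|\le K\sqrt{\zeta/c}.\tag{2.11}$$

Let $(b',\gamma',V')$ correspond to another matrix $W'\in\mathcal G$, and put $\Xi=W-W'$. The distance between the two fixed points is at most twice the distance between $\Phi_W(b',\gamma')$ and $\Phi_{W'}(b',\gamma')$. Hence

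$$\|\gamma-\gamma'\|\le K\frac{\|\Xi^TV'\|}{nc}+K\frac{\|\Xi\gamma'\|}{\sqrt{nc}}.\tag{2.12}$$

**Step 2** (Noise coefficients) By (2.11) and (2.12), the map $W\mapsto\gamma$ is $K/(c\sqrt n)$-Lipschitz on $\mathcal G$ in the Frobenius norm. It is odd, by uniqueness of the fixed point. Composing it with the projection onto the symmetric convex set $\mathcal G$ extends it to all $W$ and preserves both properties. Each extended coordinate therefore has mean zero.

A centered $\ell$-Lipschitz function of a standard Gaussian vector exceeds $t$ in absolute value with probability at most $2e^{-t^2/(2\ell^2)}$ [2]. Since $\|\Omega\|\le K$ and $\log q=O(\log n)$, a union bound gives (2.10) w.h.p.

**Step 3** (Risk scores) Let $W'$ be $W$ with its $i$th row replaced by zero, and set $\gamma'=0$ if $W'\notin\mathcal G$. Then $\gamma'$ is independent of $w_i$. By (2.11), w.h.p. for all $i$,

$$|w_i^T\gamma'|\le K\sqrt{\zeta\log n/c}\le K/\sqrt c.$$

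If $W\in\mathcal G$, then $W'\in\mathcal G$ and $\|\Xi^TV'\|\le K\|w_i\|\le K\sqrt{n+q}$. Hence (2.12) gives

$$|w_i^T\gamma|\le|w_i^T\gamma'|+\|w_i\|\,\|\gamma-\gamma'\|\le K(c^{-1/2}+\zeta)\to0.$$

**Step 4** (Conclusion) W.h.p., the point $b$ is interior to $\mathcal B$, $\|\gamma\|_\infty=o(\sqrt\varepsilon)$ and $\|W\gamma\|_\infty=o(1)$. All truncations are then inactive, so $(b,\gamma)$ is a stationary point of $Q_n^\varepsilon$. Theorem 1(i) gives (2.6).

The inequality $(u+v)^TH(u+v)\ge u^THu/2-v^THv$ shows that the quadratic form of $-\nabla^2Q_n^\varepsilon/n$ in a direction $(\Delta,\xi)$ is at least

$$\{\lambda_{\min}(J)/2-o_p(1)\}\|\Delta\|^2+c(1/2-K\zeta)\|\xi\|^2.$$

The point is therefore a strict local maximizer. ∎

We come to the main result. Write $|u|_J=(u^TJ^{-1}u)^{1/2}$. Let $\mathcal E_n$ be the infimum of $\sqrt n\|b-\tilde b\|$ over all $\lambda$ and all stationary points that select $\mathcal A$, with $\inf\emptyset=\infty$. Put

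$$R_n=\sqrt{\kappa d}+\frac{\kappa\sqrt{\log n}}{\varepsilon_0},\qquad c^*=\max\bigg\{\Big(\frac{q\,|m|_J}{n\kappa\,|g|_J}\Big)^{1/2},\ \frac{2A}{\varepsilon_0}\sqrt{\frac{\log n}n}\bigg\}.$$

**Theorem 3** (Cost of smoothing) Assume (T), and let $m$ and $g$ be linearly independent.

(i) For every $a_n\to0$, w.h.p. $\mathcal E_n\ge K^{-1}\min\{\sqrt{\kappa d}+\kappa/\varepsilon_0,\ \sqrt n\,a_n\}$.

(ii) If $R_n=o(\sqrt n)$, then w.h.p. $\mathcal E_n\le KR_n$.

(iii) The oracle property is attainable if $R_n\to0$, and only if $\kappa d\to0$ and $\kappa/\varepsilon_0\to0$.

**Proof** Enlarging $a_n$ if necessary, assume $\varepsilon_0\le a_n\sqrt\varepsilon$. Choose $v$ with $v^TJ^{-1}m=1$ and $v^TJ^{-1}g=-1$. By Theorem 1 and (2.1), w.h.p. every stationary point that selects $\mathcal A$ and has $\|b-\tilde b\|\le a_n$ satisfies

$$\sqrt n\,v^T(b-\tilde b)\ge\tfrac12\sqrt n(\alpha+\nu)\ge K^{-1}\big(\sqrt{\kappa d}+\kappa/\varepsilon_0\big).\tag{2.13}$$

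This proves (i).

For (ii), choose $\lambda$ with $c/c^*\to1$. Then $\sqrt n(\alpha+\nu)\le KR_n$, so $\nu\to0$. The other two conditions of Theorem 2 follow from (T). The resulting local maximizer has $\|\gamma\|_\infty<\varepsilon_0$ and $b\to b_0$ in probability, so it selects $\mathcal A$. Now (2.6) gives (ii), and with Lemma 2(i) it also gives the sufficiency in (iii). This paragraph does not use linear independence.

Finally, suppose that $\hat b$ attains the oracle property. Then (2.13) applies to $\hat b$ w.h.p., on taking $a_n\ge n^{-1/4}$. Both $\sqrt n\,v^T(\hat b-b_0)$ and $\sqrt n\,v^T(\tilde b-b_0)$ have the same nondegenerate normal limit. The deterministic right side of (2.13) must therefore tend to zero. ∎

**Corollary 1** (Critical smoothing level) Let $m$ and $g$ be linearly independent, and let $d\ge\sqrt n\log^2n$.

(i) If $\tau^4\log n\to0$, the oracle property is attainable with some tolerance satisfying (T) if and only if

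$$d\sqrt\varepsilon\,(\sqrt\varepsilon+\tau)^2\to0.$$

(ii) If $\tau=O(\sqrt\varepsilon)$, it is attainable with some such tolerance if and only if $\varepsilon=o(d^{-2/3})$.

**Proof** Necessity follows from Theorem 3(iii). Conversely, let $\kappa d\to0$. Then $\varepsilon=o(d^{-2/3})$, and in both cases

$$\frac{\kappa\sqrt{\log n}}{\sqrt\varepsilon}=(\sqrt\varepsilon+\tau)^2\sqrt{\log n}\to0,\qquad\frac{\kappa(n+d)\log^{3/2}n}{\sqrt n}\to0.$$

Some $\varepsilon_0$ therefore satisfies both (T) and $\kappa\sqrt{\log n}/\varepsilon_0\to0$. For this tolerance $R_n\to0$. ∎

**Remark 1** Linear independence is the typical case when $s\ge2$. Suppose $\varepsilon,\tau\to0$, so that $g_j=\mathrm{sgn}(b_{0j})/b_{0j}^2$. Rescaling the first covariate by $a>0$ multiplies $m_1$ by $a$ and $g_1$ by $a^2$. Thus $m$ and $g$ are parallel for at most one value of $a$.

**Remark 2** The admissible smoothing is large. If $d=n$ and $\tau\le\sqrt\varepsilon$, any radius $\sqrt\varepsilon=o(n^{-1/3})$ is allowed, although the standard errors have order $n^{-1/2}$. If also $\tau=o(\sqrt\varepsilon)$, then $p_{\lambda,\tau}(\sqrt\varepsilon)/\sup p_{\lambda,\tau}\to1$. The smoothed penalty is then not even uniformly close to SICA relative to its height.

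**Remark 3** If $\varepsilon$ and $\tau$ are fixed and (T) holds, Theorem 1(ii) forces $\nu\to\infty$ and $\alpha\to0$, which contradicts (2.6). No sequence of stationary points can then both select $\mathcal A$ and estimate $b_0$ consistently. This asymptotic statement does not conflict with the simulations for $d=8$ in [18].

## 3 Tuning and Inference

### 3.1 Tuning Parameter Selection

Let $\mathcal C$ be a finite collection of stationary points of $Q_n^\varepsilon$, for arbitrary values of $\lambda$. It may depend on the data. We impose the following condition.

**(C)** Every member of $\mathcal C$ has at most $\bar s$ nonzero entries after rounding, where $s\le\bar s=o(\sqrt n/\log n)$. W.h.p., $\mathcal C$ contains the local maximizer of Theorem 2 for some deterministic $\lambda$ with $c/c^*\to1$.

A geometric grid that covers the relevant range, with ratio tending to one, contains such a $\lambda$. So $m$ and $g$ need not be known. Let $\hat\beta$ minimize (1.3) over the rounded members of $\mathcal C$, and define

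$$\mu=\sqrt{|m|_J\,|g|_J}\;J^{-1}\Big(\frac m{|m|_J}-\frac g{|g|_J}\Big),\qquad\Gamma=\mu^TJ\mu=2\big(|m|_J|g|_J-m^TJ^{-1}g\big).$$

**Theorem 4** (The MBIC estimator) Assume (T), (C) and $\kappa\sqrt{\log n}/\varepsilon_0=o(1+\sqrt{\kappa d})$. Let $K_1(\log n+\kappa d)\le k_n\le\sqrt n$, where $K_1$ is a sufficiently large constant. Then $\hat\beta$ has support $\mathcal A$ w.h.p., and

$$\sqrt n(\hat b-\tilde b)=\sqrt{\kappa d}\,\mu+o_p(1+\sqrt{\kappa d}).\tag{3.1}$$

In particular, if $\kappa d\to\omega\in[0,\infty)$, then $\sqrt n(\hat b-b_0)\to N(\sqrt\omega\,\mu,J^{-1})$ in distribution.

**Proof** Put $\tilde\beta=(\tilde b^T,0^T)^T$. For a rounded candidate $\beta$, let $\Delta=\beta-\tilde\beta$ and $G=\mathrm{MBIC}(\beta)-\mathrm{MBIC}(\tilde\beta)$. The vector $\Delta$ has at most $2\bar s$ nonzero entries.

Consider the sample covariance matrix of $\{z_i:i\in\mathcal R\}$. Its $x$-block has a positive definite limit. W.h.p., its other entries are within $K\sqrt{\log n/n}$ of their population values, by Gaussian and Bernstein tail bounds. Since $\bar s\sqrt{\log n/n}\to0$, (2.4) gives $\Delta^TZ^T\tilde HZ\Delta\ge n\|\Delta\|^2/K$.

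Also $\max_{i,j}|z_{ij}|\le K\sqrt{\log n}$ w.h.p. Hence $\|Z\Delta\|_\infty\le1$ whenever $\|\Delta\|\le r_1:=(K\bar s\log n)^{-1/2}$. Let $j=\|\gamma\|_0$. Lemma 1(i), convexity of $D_{\tilde b}$ and Lemma 2(iii) yield

$$l_n(\beta)-l_n(\tilde\beta)=U^T\gamma-D_{\tilde b}(Z\Delta)\le K\sqrt{jn\log n}\,\|\Delta\|-K^{-1}n\|\Delta\|\min(\|\Delta\|,r_1).\tag{3.2}$$

Condition (C) implies $\sqrt{\bar sn\log n}=o(nr_1)$ and $n^{1/4}r_1\to\infty$.

**Case 1** Underfitted model. Here $\|\Delta\|\ge\min_i|b_{0i}|/2$. By (3.2), $G\ge nr_1/K-sk_n\ge k_n$ for large $n$.

**Case 2** Overfitted model. Here $j\ge1$, and the right side of (3.2) is at most $Kj\log n$. Hence $G\ge j(k_n-K\log n)\ge k_n/2$.

**Case 3** True model. If $\|b-\tilde b\|>n^{-1/8}$, concavity and (2.5) give $G\ge n^{3/4}/K\ge k_n$. Otherwise

$$G=n\{1+o_p(1)\}(b-\tilde b)^TJ(b-\tilde b),$$

and Theorem 1 applies to the stationary point before rounding. Put $y=\sqrt n\,(\alpha|m|_J-\nu|g|_J)$ and $t_n=\sqrt{1+\kappa d}$. By (2.1),

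$$n|\alpha m-\nu g|_J^2=y^2+\kappa q\Gamma,\qquad n(\alpha|m|_J+\nu|g|_J)^2=y^2+4\kappa q\,|m|_J|g|_J.$$

Therefore, uniformly over these candidates,

$$G=y^2+\kappa q\Gamma+o_p(y^2+t_n^2).\tag{3.3}$$

Now consider the candidate with $c/c^*\to1$. Since $R_n=O(t_n)=O(n^{1/4})$, the proof of Theorem 3(ii) shows that it selects $\mathcal A$ and satisfies (3.3). It also has $y=o(t_n)$. Indeed, if the first term defining $c^*$ is the larger one, then $\alpha|m|_J\sim\nu|g|_J$. If the second is larger, then

$$\sqrt n(\alpha+\nu)=O(\kappa\sqrt{\log n}/\varepsilon_0)=o(t_n).$$

This candidate thus has $G=\kappa q\Gamma+o_p(t_n^2)$, which is below $k_n/2$ w.h.p. when $K_1$ is large.

It follows that w.h.p. the minimizer has support $\mathcal A$ and obeys (3.3). Comparing it with this candidate shows that its $y$ is $o_p(t_n)$. For the minimizer, the numbers $\sqrt n\,\alpha|m|_J$ and $\sqrt n\,\nu|g|_J$ then differ by $o_p(t_n)$, and their product is $\kappa q|m|_J|g|_J$. Each therefore equals $(\kappa q|m|_J|g|_J)^{1/2}+o_p(t_n)$. Substitution in (2.6) gives (3.1), and Lemma 2(i) gives the limit law. ∎

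### 3.2 Confidence Regions

Suppose that Theorem 4 applies with $\kappa d\to\omega>0$, and let $\hat J$ be a consistent estimator of $J$. Then $n(\hat b-b_0)^T\hat J(\hat b-b_0)$ converges to a noncentral $\chi_s^2$ law with noncentrality $\omega\Gamma$. If $m$ and $g$ are linearly independent, then $\Gamma>0$. Wald regions then undercover, even though the selected model and the standard errors are asymptotically correct. An unpenalized refit on the selected model returns $\tilde b$ and removes the bias.

If $m$ and $g$ are parallel, as they always are when $s=1$, then $\mu=0$. MBIC then cancels the two biases and keeps the oracle property at the critical level. So linear independence cannot be dropped from Corollary 1.

## 4 Concluding Remarks

The proof of (2.9) uses only one property of the penalty: $\psi(\gamma_j)/\gamma_j$ lies between $\{1-o(1)\}c$ and $c$ at the noise coordinates. For $c\ge\underline c$, the expansion therefore holds for every even differentiable penalty with this property. If such a penalty is flat at the active coefficients, the bias is pure inflation, and equivalence to the oracle estimator requires $c\sqrt n/d\to\infty$. In least squares the analogue of $X^T\tilde H\tilde M$ vanishes, because the residuals are orthogonal to $X$. The inflation term thus comes from the nonlinearity of the partial likelihood.

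The results have the following limits. The lower bounds assume (T). For a larger tolerance that is still $o(\sqrt\varepsilon)$, Theorem 1(i) gives the obstruction $\sqrt{\kappa d}$ only among values of $\lambda$ with $c\ge\underline c$. Theorem 3 leaves a factor $\sqrt{\log n}$ in the tolerance term. We have not treated a growing number of active covariates or correlation between active and noise covariates. Finally, the lower bounds cover every stationary point, but we do not prove that a particular quasi-Newton run reaches the local maximizer of Theorem 2.
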